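# Which Code Does a ReLU Sparse Autoencoder Select, and Exactly When Is It the True One?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse autoencoder (SAE) is trained to reconstruct cheaply, and its latents are then interpreted as features. Recent work shows that, as the $L_1$ penalty vanishes, near-optimal one-layer ReLU SAEs of any width recover orthogonal, sign-balanced factors with independent exponential strengths, and that coupling the strengths can destroy recovery. We solve this vanishing-penalty problem for every source with convex support and finite variance. The answer is given by one positive definite matrix $A$, computed from the mean absolute deviations of projections of the data. The optimal loss is asymptotically $\lambda\operatorname{tr}A$. All but a vanishing share of the activation lies on latents that are thresholded at a median and whose decoder points along $A$ times their encoder. This gives a necessary and sufficient condition for recovery in mean square, in any dimension, for signed or one-sided features, oblique directions and arbitrary dependence. The proof tests the SAE against a signed radial kernel whose projections are all nearly uniform. We also derive exact phase boundaries for two factors, an exact condition for Gaussian scale mixtures with any sparsity pattern, and an error floor for noisy superposition.

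## 1 Introduction

SAEs write a hidden state as a nonnegative combination of learned directions, in the hope that each term is the contribution of one feature (Bricken et al., 2023). Whether the objective favors this outcome is a question about all networks of all widths, since any of them might undercut the generating code.

Anonymous (2026) gives the closest answer we know. Their Theorem 2 concerns two orthonormal factors with balanced signs and exponential magnitudes. With independent magnitudes, all sufficiently near-optimal affine-ReLU SAEs recover the contributions in mean absolute error as the penalty vanishes. Under certain couplings, a code rotated by $45^\circ$ is cheaper and recovery is lost. Their Proposition E.1 extends the positive half to orthonormal Gaussian scale mixtures, under conditions on occurrence.

That work identifies several limits of its argument. Beating the rotated code does not prove recovery. The certificate needs both signs of each factor, and it needs inputs on which a factor occurs alone. It does not control squared error. In addition, the negative half exhibits a cheaper code without finding the cheapest one.

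We make three contributions.

- **The limit of the objective.** For every source with convex support, we find the leading term of the optimal loss over all widths and locate the latents of every near-optimal SAE (Theorem 2).
- **An exact recovery criterion.** For linearly independent directions, one explicit function of the source decides between recovery, failure and a tie (Theorem 3). Recovery holds in squared error and needs no orthogonality, symmetry, independence or isolated occurrences.
- **Consequences for concrete sources.** We obtain the two-factor phase diagram, a guarantee for many one-sided features, an extension to hard sparsity, and an obstruction in superposition (Section 4). Both earlier results above are special cases.

## 2 What is to be recovered, and what a linear code costs

### 2.1 What counts as recovery

Let $X\in\mathbb R^r$ have mean $m$ and finite second moments, and suppose it is not concentrated on an affine hyperplane. An SAE of finite width is a map
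$$f(z)=b+\sum_j d_jg_j(z),\qquad g_j(z)=(e_j^\top z-t_j)_+,\qquad \|d_j\|=1 .$$
The decoders and bias may lie in a larger Euclidean space containing $\mathbb R^r$. We call $\mathbb Eg_j=\mathbb Eg_j(X)$ the *activation* of latent $j$. The objective is
$$\mathcal L_\lambda(f)=\tfrac12\mathbb E\|X-f(X)\|^2+\lambda M(f),\qquad M(f)=\sum_j\mathbb Eg_j. \tag{1}$$
Let $C_\lambda$ be its infimum over all widths and parameters. A sequence $f_n$ is *near-optimal* if $\lambda_n\to0$ and $\mathcal L_{\lambda_n}(f_n)\le C_{\lambda_n}+o(\lambda_n)$.

To discuss features, write
$$X=\sum_{i=1}^r x_iw_i=Wx,\qquad \mu_i=\mathbb E|x_i|,\qquad M_{\rm gen}=\sum_i\mu_i, \tag{2}$$
where the $w_i$ are linearly independent unit vectors. For $\sigma=\pm1$, feature $(i,\sigma)$ has direction $\sigma w_i$ and strength $\alpha_{i\sigma}=(\sigma x_i)_+$. If this strength vanishes almost surely, the feature is *null* and is discarded. One-sided factors are therefore included. The generating code reconstructs exactly with activation $M_{\rm gen}$.

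We use the score of Anonymous (2026). An *allocation* gives each feature a fixed share $\Omega_{i\sigma,j}\ge0$ of latent $j$, and the shares of one latent sum to at most one. Put $v_{i\sigma}=\sum_j\Omega_{i\sigma,j}d_jg_j$ and
$$\mathrm{Err}_q=\sum_{i,\sigma}\mathbb E\|\alpha_{i\sigma}\sigma w_i-v_{i\sigma}(X)\|^q .$$
We say that **recovery holds** if every near-optimal sequence has allocations with shares in $\{0,1\}$ and $\mathrm{Err}_2\to0$.

Taking the inner product of each error with its feature's direction gives, for every allocation,
$$\mathrm{Err}_1\ \ge\ M_{\rm gen}-\sum_j\mathbb Eg_j\,\max_i|w_i^\top d_j|\ \ge\ M_{\rm gen}-M(f). \tag{3}$$
The outer inequality is the activation budget of Anonymous (2026, Lemma 1).

### 2.2 What the cheapest linear code pays

Two opposite latents can carry a linear term:
$$d\,e^\top z=td+d\,(e^\top z-t)_+-d\,(t-e^\top z)_+ . \tag{4}$$
The best threshold is a median of $e^\top X$, and the pair then has activation
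$$N(e)=\min_t\mathbb E|e^\top X-t| .$$
This is a norm on $\mathbb R^r$. Each decomposition $I=\sum_kd_ke_k^\top$ with unit $d_k$ thus gives an exact SAE with activation $\sum_kN(e_k)$. We call these *linear codes*.

**Lemma 1 (The cheapest linear code).** *The problem*
$$V=\max\{\operatorname{tr}B:\ B\in\mathbb R^{r\times r},\ \|Be\|\le N(e)\text{ for all }e\} \tag{5}$$
*has a unique maximizer $A$, which is symmetric and positive definite. Some linear code of width at most $r(r+1)$ has activation $V$. In particular $C_\lambda\le\lambda V$.*

The matrix $A$ defines an open ellipsoid $\mathcal E=\{m+Ay:\|y\|<1\}$. Our one structural assumption is
$$\mathcal E\subset\operatorname{supp}X. \tag{S}$$
**Every source with convex support satisfies (S).** Indeed, if $e^\top X\le t$ almost surely, then $\|Ae\|\le\mathbb E|e^\top X-t|=t-e^\top m$. So every closed halfspace containing the support contains $\mathcal E$. No density is required, and the law may charge the origin and the coordinate faces.

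## 3 Which code does the objective select?

### 3.1 Why extra width does not help

A wide SAE need not be a linear code. It can use rarely active latents, nearly linear latents, and large families whose kinks cancel only approximately. The first theorem shows that none of these lowers the leading cost.

Describe a latent with $e\ne0$ by its *triple* $(d,e/\|e\|,t/\|e\|)$, and call latents with $e=0$ constant. Define the compact *contact set*
$$\mathcal C=\Big\{(d,\omega,t):\ \|\omega\|=1,\quad \mathbb E|\omega^\top X-t|=\|A\omega\|,\quad d=\frac{A\omega}{\|A\omega\|}\Big\}.$$
On $\mathcal C$, the constraint in (5) is tight at $\omega$, and $t$ is a median of $\omega^\top X$.

**Theorem 2 (What near-optimal SAEs learn).** *Assume (S). Then $C_\lambda/\lambda\to V$ as $\lambda\to0$, and every near-optimal sequence has the following properties.*

*(a) For each $\delta>0$, the total activation of latents that are constant or farther than $\delta$ from $\mathcal C$ tends to zero.*

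*(b) $\sum_j(\mathbb Eg_j)\,d_jd_j^\top\to A$.*

*If the law of $X$ dominates a positive multiple of Lebesgue measure on $\mathcal E$, then $0\le V-C_\lambda/\lambda=O(\lambda^{1/(r+1)})$.*

Although the encoder and decoder are untied, the objective ties them through $d_j\propto Ae_j$, with the same matrix for every near-optimal sequence. If $X$ has a density, the activation concentrates on latents whose firing probability tends to $1/2$.

**The idea of the proof.** Every latent satisfies
$$\mathbb Eg=\tfrac12\big(e^\top m-t+\mathbb E|e^\top X-t|\big)\ \ge\ \tfrac12\big(e^\top m-t+\|Ae\|\big). \tag{6}$$
Suppose a measure on the unit ball had all its one-dimensional projections uniform on $[-1,1]$, and average the divergence of $y\mapsto f(m+Ay)$ against it. By (6), each latent would contribute at most its activation, while exact reconstruction would give $\operatorname{tr}A$.

For $r=3$, Archimedes' theorem provides such a measure, the uniform law on the sphere. For $r>3$, a variance count shows that no probability measure works. But the argument does not need the measure to be positive. The wave kernel, with Fourier transform $\sin\|k\|/\|k\|$, has uniform projections in every dimension and is supported in the unit ball. Appendix C uses a smoothed version of it.

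### 3.2 When the selected code is the generating one

For the source (2), define the *margin*
$$\Gamma(u)=\min_t\mathbb E|u^\top x-t|-\Big\|\sum_iu_i\mu_iw_i\Big\|,\qquad u\in\mathbb R^r. \tag{7}$$
Call $u$ *mixed* if it has at least two nonzero coordinates. A *tie* is a nonempty finite family of mixed zeros $u^1,\dots,u^k$ of $\Gamma$ for which $\sum_\ell u^\ell(u^\ell)^\top$ is diagonal.

**Theorem 3 (Exact recovery criterion).** *Let the source (2) satisfy (S). Recovery holds if and only if $\Gamma\ge0$ and there is no tie. More precisely:*

*(a) If $\Gamma(u)<0$ for some $u$, every near-optimal sequence has $\liminf\mathrm{Err}_1\ge M_{\rm gen}-V>0$ under all allocations.*

*(b) If $\Gamma\ge0$ and there is a tie, the generating code is near-optimal. So is a fixed exact code whose $\mathrm{Err}_1$ is bounded away from zero over all allocations.*

*(c) If $\Gamma\ge0$ and there is no tie, every near-optimal sequence has disjoint groups of latents such that, for each non-null feature,*
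$$\sup_{z\in\mathbb R^r}\frac{\|v_{i\sigma}(z)-\alpha_{i\sigma}(z)\,\sigma w_i\|}{1+\|z\|}\longrightarrow0. \tag{8}$$

In (8), strengths are regarded as functions of the input through $x=W^{-1}z$. For $r\ge2$, continuity shows that case (c) applies whenever $\Gamma>0$ on all mixed vectors.

Squared error comes under control because Theorem 2 locates encoders and thresholds as well as decoders. Latents that respond very strongly on rare inputs can be identified and left unassigned, as the score permits.

## 4 Which sources meet the criterion?

### 4.1 How two strengths may depend on each other

**Corollary 4 (Balanced signs).** *Assume (S). Let the $w_i$ be orthonormal, and let the law of $x$ be invariant under coordinate sign changes. Recovery holds if and only if*
$$\mathbb E|u^\top x|>\Big(\sum_iu_i^2\mu_i^2\Big)^{1/2}\quad\text{for every mixed }u.$$

Consider the model $x_i=Z_i\epsilon_iB_i$, $i=1,2$, of Anonymous (2026). The occurrences satisfy $\Pr(Z_i=1)=p$ and $\Pr(Z_1=Z_2=1)=pc>0$. The signs are independent and balanced. The magnitudes have common mean $\mu$ and any joint law with support $[0,\infty)^2$. The three pairs $Z$, $\epsilon$ and $B$ are independent of one another. For orthonormal directions, **recovery holds if and only if**
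$$\kappa(s):=\frac c\mu\,\mathbb E\min(B_1,sB_2)\ <\ 1+s-\sqrt{1+s^2}\qquad\text{for all }s>0. \tag{9}$$

The earlier obstruction $\kappa(1)>2-\sqrt2$ is a violation at $s=1$. Independent exponentials satisfy (9) for all admissible $p$ and $c$, including $c=1$, where no factor ever occurs alone.

The value $\kappa(1)$ by itself does not decide recovery. Let $B$ equal $(L,1)$ or $(1,L)$ with equal probability, where $L>1$. Then $\kappa(1)=2c/(1+L)$ is as small as we like, but $\kappa(1/L)=c/L$ violates (9) when $c$ is close to one. A small admixture of independent exponentials gives full support and preserves both facts.

Theorem 3 also treats oblique and one-sided factors, as Table 1 shows.

**Table 1: Exact boundaries for independent exponential magnitudes.** Here $\varphi$ is the angle between $w_1$ and $w_2$. Beyond the boundary, every near-optimal sequence fails.

| Factors | Recovery holds if and only if |
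|---|---|
| Signed, $x_i=Z_i\epsilon_iB_i$ | $c\le1-\lvert\cos\varphi\rvert$ |
| One-sided, $x_i=Z_iB_i$, with $p\le1/4$ | $c\le(1+\cos\varphi)/2$ |

Anonymous (2026, Appendix E.6) found a cheaper code for orthogonal one-sided factors when $c>1/2$. The second row shows that this threshold is exact for $p\le1/4$.

### 4.2 What independence guarantees

**Corollary 5 (Many independent factors).** *Let the $x_i$ be independent, each with an interval as its support. Suppose $\Pr(x_i>0)\le\theta$ and $\Pr(x_i<0)\le\theta$ for some $\theta<1/4$, and*
$$\|W^\top W-I\|_{\rm op}\le(1-4\theta)^2/4 .$$
*Then recovery holds.*

The dimension is arbitrary. The strength laws may differ between factors and may be one-sided, skewed or bounded. We have not optimized the constants.

### 4.3 When the support is not convex

A hard limit on the number of active factors makes the support nonconvex. Such a source may still be a mixture of sources to which our theorems apply.

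**Theorem 6 (Mixtures).** *Consider (2) without assuming (S).*

*(a) Let $H$ be a random context. Suppose that almost every conditional law of $x$ given $H$ is carried by a coordinate subspace, has convex support with nonempty interior in that subspace, and falls under Theorem 3(c) there. Then every near-optimal sequence has disjoint groups with $\mathrm{Err}_1\to0$.*

*(b) Let the $w_i$ be orthonormal and let $x_i=\tau_iG_i$. Here $G$ is standard Gaussian, and $\tau\in[0,\infty)^r$ is independent of $G$ with $0<\mathbb E\tau_i^2<\infty$. Recovery holds if and only if no $\tau_i$ is almost surely a constant multiple of another.*

Part (a) applies, for example, when a context permits only a few factors and these satisfy Corollary 5 conditionally. Part (b) replaces all the occurrence conditions of Anonymous (2026, Proposition E.1) by a necessary and sufficient one, and it gives squared error. Their requirement that each factor sometimes occur alone already excludes proportional scales.

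### 4.4 What happens in superposition

Theorem 2 makes no reference to a generating dictionary, so it also applies when there are more factors than dimensions. Define features and errors as before.

**Corollary 7 (Noisy superposition).** *Let $X=\sum_{i=1}^Fx_iw_i+\Xi\in\mathbb R^r$, with $F>r$ unit directions. Suppose $x$ and $-x$ have the same law, $\mathbb Exx^\top=I_F$, and $\Xi$ is independent centered Gaussian noise with positive definite covariance. Every near-optimal sequence satisfies, under all allocations,*
$$\liminf\ \frac{\mathrm{Err}_2}{\sum_{i,\sigma}\mathbb E\alpha_{i\sigma}^2}\ \ge\ \frac12\Big(1-\frac rF\Big).$$

The floor does not depend on how small the noise is or how sparse the factors are. It arises because the selected thresholds tend to zero, which makes the odd part of every group a linear readout.

## 5 Conclusion

On a source with convex support, the small-penalty limit of a one-layer ReLU SAE is governed by the finite-dimensional convex problem (5). Its value is the optimal activation, and its contact points contain the learned latents. The generating features are selected exactly when the margin (7) is nonnegative and has no tie. Dependence, sign structure and geometry affect recovery only through this margin. An exact criterion for general nonconvex supports remains open.

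## A Where the proofs are, and how far they reach

Appendix C proves Lemma 1 and Theorem 2. Appendix D proves Theorem 3. Appendix E proves the results of Section 4.

**The support condition cannot simply be dropped.** Two orthonormal factors with independent Bernoulli$(1/4)$ strengths have $\Gamma>0$ on mixed vectors. Yet the event code of Anonymous (2026, equation (3)) is exact and has activation $3/8+\sqrt2/16<1/2=M_{\rm gen}$.

**The limit is taken at a fixed population.** This is also the regime of the theorem we extend. Our rate deteriorates with dimension. Its constant depends on the density on $\mathcal E$, which can be tiny for sparse sources. We make no claim about practical penalty values, finite samples or the outcome of training.

## B Earlier work and borrowed ideas

**Recovery by SAEs.** The model, the score, the $o(\lambda)$ notion of near-optimality and the plan of bounding each latent separately come from Anonymous (2026). Their certificate lives on single-factor inputs. Ours lives on an ellipsoid around the mean and is asymptotically tight for every source satisfying (S). Chen et al. (2026), Cui et al. (2026) and Nelson et al. (2026) study recovery under other objectives, architectures or training procedures.

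Dorrell (2026) solves the one-dimensional problem and finds opposite latents split at the median. Theorem 2 can be read as a multivariate counterpart for one-layer encoders. Plascencia (2026) observes dense codes in SAEs trained on superposed features. This resembles our conclusion, although that setting lies outside our hypotheses.

**Dictionary learning.** Gribonval and Schnass (2010) and Wu and Yu (2018) give local optimality conditions for square dictionaries, and Wang et al. (2020) show that local optimality need not be global. The first row of Table 1 has the form of those local conditions, and the thinned norm in Appendix E.2 is of the kind used by Wu and Yu.

**Geometry and duality.** Lemma 1 is an instance of nuclear–operator norm duality, with contact points in the manner of John (1948). Weber and Schröcker (2010) treat uniqueness for general extremal ellipsoids. The body with support function $e^\top m+N(e)$ is the level-$1/2$ zonoid region of Koshevoy and Mosler (1997).

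Convex duality for wide networks appears in Bach (2017) and Del Grande et al. (2026). Ongie et al. (2020) compute weight-norm costs through the Radon transform, and DeVore et al. (2023) attach weights to ReLU atoms. Lemma C.2 is the radial case of a classical range theorem (Helgason, 1999). What we add is the observation that uniform projections match the activation cost exactly, through (6).

## C The limit of the objective

### C.1 Proof of Lemma 1

The set $K=\operatorname{conv}\{de^\top:d,e\in\mathbb R^r,\ \|d\|=1,\ N(e)=1\}$ is a symmetric convex body in $\mathbb R^{r\times r}$. Its polar is the feasible set of (5). By the bipolar theorem, the gauge of $K$ at $I$ equals $V$. So there is a finite decomposition
$$I=\sum_kd_ke_k^\top,\qquad \|d_k\|=1,\quad e_k\ne0,\quad \sum_kN(e_k)=V.$$

For any maximizer $B$,
$$V=\operatorname{tr}B=\sum_kd_k^\top Be_k\le\sum_kN(e_k)=V,$$
so $Be_k=N(e_k)d_k$ for all $k$. Both $(e_k)$ and $(d_k)$ span $\mathbb R^r$. Hence $B$ is unique and invertible. The matrix $(B^\top B)^{1/2}$ is feasible and has trace at least $\operatorname{tr}B$, so it equals $B$. Thus $A=B$ is symmetric and positive definite.

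It follows that $A^{-1}=\sum_ke_ke_k^\top/N(e_k)$. By Carathéodory's theorem for cones, we can rescale the $e_k$ by nonnegative factors so that this identity persists and at most $r(r+1)/2$ terms remain. We still have $I=\sum_kd_ke_k^\top$ and $\sum_kN(e_k)=\sum_kd_k^\top Ae_k=V$. Now apply (4) with median thresholds. ∎

### C.2 Accuracy in mean square is locally uniform

**Lemma C.1.** *Assume (S). If $\sup_nM(f_n)<\infty$ and $\mathbb E\|X-f_n(X)\|^2\to0$, then $f_n(z)\to z$ uniformly on compact subsets of $\mathcal E$.*

*Proof.* Write $B(z,\delta)$ for the open ball. Fix $z_0$ and $\delta>0$ with $\overline B(z_0,3\delta)\subset\mathcal E$. The function $z\mapsto\Pr(X\in B(z,\delta))$ is lower semicontinuous and positive on this compact ball. It therefore has a minimum $p_0>0$ there.

Suppose a latent with $e\ne0$ is positive at some $z\in B(z_0,\delta)$. Then it is at least $\delta\|e\|$ throughout $B(z+2\delta e/\|e\|,\delta)$, so $\mathbb Eg\ge p_0\delta\|e\|$. Summing over these latents shows that $f_n$ is Lipschitz on $B(z_0,\delta)$ with constant $M(f_n)/(p_0\delta)$.

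If $\|f_n(z_0)-z_0\|$ stayed above a positive constant along a subsequence, the error would stay above half that constant on a fixed ball of positive probability. This is impossible. So $f_n$ converges pointwise on $\mathcal E$, and the local Lipschitz bounds make the convergence locally uniform. ∎

### C.3 A kernel with nearly uniform projections

Fix an even smooth probability density $\chi$ with compact support in $(-1,1)$. For $0<\varepsilon<1/2$, put $\chi_\varepsilon=\varepsilon^{-1}\chi(\cdot/\varepsilon)$ and
$$h=\tfrac12\mathbf 1_{[-1+\varepsilon,\,1-\varepsilon]}*\chi_\varepsilon .$$
Then $h$ is even, smooth and supported in $[-s,s]$ for some $s<1$. Also $0\le h\le\frac12$ and $\int h=1-\varepsilon$.

**Lemma C.2.** *There is a smooth real function $\Psi$ on $\mathbb R^r$, supported in $\|y\|\le s$, with the following property. For every unit vector $\nu$, the image of the signed measure $\Psi(y)\,dy$ under $y\mapsto\nu^\top y$ has density $h$. Moreover, $\|\nabla\Psi\|_{L^2}^2\le C\varepsilon^{-r}$ with $C$ independent of $\varepsilon$.*

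*Proof.* The Fourier transform
$$\hat h(\zeta)=\hat\chi(\varepsilon\zeta)\,\frac{\sin((1-\varepsilon)\zeta)}{\zeta}$$
is even and entire, and $|\hat h(\zeta)|\le e^{s|\operatorname{Im}\zeta|}$. So $J(k)=\hat h(\sqrt{k^\top k})$ is entire on $\mathbb C^r$. If $\zeta^2=k^\top k$, then
$$2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le\|k\|^2-\|\operatorname{Re}k\|^2+\|\operatorname{Im}k\|^2=2\|\operatorname{Im}k\|^2 .$$
Hence $|J(k)|\le e^{s\|\operatorname{Im}k\|}$.

By the Paley–Wiener–Schwartz theorem, an entire function with this bound is the Fourier transform of a distribution $\Psi$ supported in $\|y\|\le s$ (Hörmander, 1983, Theorem 7.3.1). On $\mathbb R^r$ the function $J$ is real, even and rapidly decreasing, so $\Psi$ is real and smooth. Its projection along $\nu$ has Fourier transform $J(\zeta\nu)=\hat h(\zeta)$. Finally, Plancherel's theorem gives
$$(2\pi)^r\|\nabla\Psi\|_{L^2}^2=\int\|k\|^2J(k)^2\,dk\le\int\hat\chi(\varepsilon\|k\|)^2\,dk=O(\varepsilon^{-r}).\qquad∎$$

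### C.4 Testing an SAE against the kernel

For a latent with $e_j\ne0$, define
$$\nu_j=\frac{Ae_j}{\|Ae_j\|},\qquad \beta_j=\|Ae_j\|\int_{(t_j-e_j^\top m)/\|Ae_j\|}^\infty h .$$
For a constant latent, put $\nu_j=0$ and $\beta_j=0$. Since $0\le h\le\frac12$ and $h$ vanishes beyond $1$, inequality (6) gives
$$0\le\beta_j\le\tfrac12\big(e_j^\top m-t_j+\|Ae_j\|\big)_+\le\mathbb Eg_j. \tag{C.1}$$

The gradient of $y\mapsto g_j(m+Ay)$ equals $Ae_j$ where $\nu_j^\top y>(t_j-e_j^\top m)/\|Ae_j\|$, and it vanishes almost everywhere else. By Lemma C.2, its integral against $\Psi$ is $\beta_j\nu_j$. Summing over latents and integrating by parts,
$$\sum_j\beta_jd_j\nu_j^\top=-\int f(m+Ay)\,\nabla\Psi(y)^\top dy. \tag{C.2}$$
If $f$ is replaced by the identity map, the right side equals $(1-\varepsilon)A$.

Call a sequence *efficient* if $\mathbb E\|X-f_n(X)\|^2\to0$ and $\limsup M(f_n)\le V$.

**Proposition C.3.** *Assume (S). If $\mathbb E\|X-f_n(X)\|^2\to0$, then $\liminf M(f_n)\ge V$. Every efficient sequence satisfies Theorem 2(a), Theorem 2(b), and*
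$$\sum_j\mathbb Eg_j\,\|d_j-\nu_j\|^2\to0. \tag{C.3}$$

*Proof.* **The activation bound.** We may pass to a subsequence and assume that $M(f_n)$ is bounded. Fix $\varepsilon$. Lemma C.1 and (C.2) give
$$\sum_j\beta_jd_j\nu_j^\top\to(1-\varepsilon)A,\qquad \sum_j\beta_jd_j^\top\nu_j\to(1-\varepsilon)V. \tag{C.4}$$
By (C.1), $\liminf M(f_n)\ge(1-\varepsilon)V$. Let $\varepsilon\to0$.

**The decoders.** For an efficient sequence, (C.4) gives
$$\limsup_n\Big[\sum_j(\mathbb Eg_j-\beta_j)+\sum_j\beta_j(1-d_j^\top\nu_j)\Big]\le\varepsilon V, \tag{C.5}$$
and all summands are nonnegative. We have
$$\mathbb Eg_j\|d_j-\nu_j\|^2\le4(\mathbb Eg_j-\beta_j)+2\beta_j(1-d_j^\top\nu_j).$$
The left side does not depend on $\varepsilon$, so (C.3) follows. Next,
$$\Big\|\sum_j\mathbb Eg_j\,d_jd_j^\top-\sum_j\beta_jd_j\nu_j^\top\Big\|_{\rm op}\le\sum_j\mathbb Eg_j\|d_j-\nu_j\|+\sum_j(\mathbb Eg_j-\beta_j).$$
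The first sum tends to zero by (C.3) and Cauchy–Schwarz. Use (C.4) and (C.5), and let $\varepsilon\to0$. This proves (b).

**The encoders and thresholds.** For $e_j\ne0$, put
$$\Delta_j=\frac{\mathbb E|e_j^\top X-t_j|-\|Ae_j\|}{\|e_j\|}\ge0 .$$
If $\beta_j>0$, then (6) and (C.1) give $\mathbb Eg_j-\beta_j\ge\|e_j\|\Delta_j/2$. Also $\mathbb Eg_j\le\mathbb E|e_j^\top X-t_j|\le\|e_j\|(\Delta_j+\|A\|_{\rm op})$. Therefore
$$\mathbb Eg_j\,\frac{\Delta_j}{\Delta_j+\|A\|_{\rm op}}\le2(\mathbb Eg_j-\beta_j).$$
This holds trivially when $\beta_j=0$. By (C.5), the sum of the left sides tends to zero.

As a function of the triple, $\|d-\nu\|^2+\Delta/(\Delta+\|A\|_{\rm op})$ is continuous and vanishes exactly on $\mathcal C$. It is at least $1/2$ when the normalized threshold is large in modulus. It thus has a positive lower bound at distance at least $\delta$ from $\mathcal C$. Constant latents have $\|d_j-\nu_j\|=1$ and are covered by (C.3). This proves (a). ∎

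*Proof of Theorem 2.* Since $C_\lambda\le\lambda V$, every near-optimal sequence is efficient. Proposition C.3 gives (a), (b) and $M(f_n)\to V$. Near-optimal sequences exist along any $\lambda_n\to0$, and they satisfy $C_{\lambda_n}/\lambda_n\ge M(f_n)-o(1)$. Hence $C_\lambda/\lambda\to V$.

For the rate, let $f$ be any SAE and put $R^2=\mathbb E\|X-f(X)\|^2$. Take the trace in (C.2), and use (C.1), Cauchy–Schwarz, the density bound and Lemma C.2. This gives $M(f)\ge(1-\varepsilon)V-C'\varepsilon^{-r/2}R$, with $C'$ independent of $f$ and $\varepsilon$. Minimizing over $R$,
$$\mathcal L_\lambda(f)\ge\lambda(1-\varepsilon)V-\tfrac12C'^2\lambda^2\varepsilon^{-r}.$$
Choose $\varepsilon=\lambda^{1/(r+1)}$. ∎

**Lemma C.4.** *Assume (S). If $e\ne0$ and $N(e)=\|Ae\|$, then $e^\top X$ has a unique median.*

*Proof.* A median $t$ satisfies $|t-e^\top m|\le\mathbb E|e^\top X-t|=\|Ae\|$. So all medians lie in the closure of the interval $e^\top\mathcal E$, which is contained in the support of $e^\top X$. Two distinct medians would enclose an open subinterval of probability zero. ∎

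## D The recovery criterion

Put $D=\operatorname{diag}(\mu_i)$. Let $w_i^*$ be the dual basis, so that $x_i=(w_i^*)^\top X$. With $u=W^\top e$,
$$\Gamma(u)=N(e)-\|WDW^\top e\| .$$

### D.1 When the generating code is cheapest

**Lemma D.1.** *We always have $V\le M_{\rm gen}$. Equality holds if and only if $\Gamma\ge0$. In that case $A=WDW^\top$ and $N(w_i^*)=\mu_i$ for every $i$.*

*Proof.* Since $I=\sum_iw_i(w_i^*)^\top$,
$$V=\sum_iw_i^\top Aw_i^*\le\sum_i\|Aw_i^*\|\le\sum_iN(w_i^*)\le\sum_i\mu_i .$$
Equality forces $N(w_i^*)=\mu_i$ and $Aw_i^*=\mu_iw_i$. Then $A=WDW^\top$, and feasibility of $A$ says that $\Gamma\ge0$. Conversely, if $\Gamma\ge0$, then $WDW^\top$ is feasible and has trace $M_{\rm gen}$. ∎

**Lemma D.2.** *A tie yields an exact SAE with activation $M_{\rm gen}$ whose $\mathrm{Err}_1$ is bounded away from zero over all allocations. This does not require (S).*

*Proof.* Put $a^\ell=WDu^\ell$ and $k_i=\mu_i\sum_\ell(u_i^\ell)^2$. Rescale the family so that every $k_i\le1$. Since $\sum_\ell u^\ell(u^\ell)^\top$ is diagonal,
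$$X=\sum_\ell a^\ell\,(u^\ell)^\top x+\sum_i(1-k_i)x_iw_i,\qquad \sum_\ell\|a^\ell\|^2=\sum_ik_i\mu_i .$$
Implement the first sum by (4) with median thresholds. Since $\Gamma(u^\ell)=0$, its $\ell$th term has activation $\|a^\ell\|^2$. Implement the second sum with scaled generating latents. The total activation is $M_{\rm gen}$.

Each $u^\ell$ is mixed, so $a^\ell$ is nonzero and parallel to no $w_i$. The first bound in (3) is therefore strictly positive. ∎

### D.2 From located latents to contributions

Define the *generating triples* $T_{i\sigma}=(\sigma w_i,\ \sigma w_i^*/\|w_i^*\|,\ 0)$, including those of null features.

**Lemma D.3.** *Suppose that:*

1. *$\mathbb E\|X-f_n(X)\|^2\to0$ and $M(f_n)$ is bounded.*
2. *For each $\delta>0$, the latents that are constant or farther than $\delta$ from all generating triples have total activation tending to zero.*
3. *There is a bounded open set $U$ such that $\sigma x_i$ takes at least two positive values on $U\cap\operatorname{supp}X$ for each non-null feature, and $\sup_U\sigma x_i<0$ for each null feature.*

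*Then (8) holds for disjoint groups whose triples converge uniformly to $T_{i\sigma}$. The activation of the group of each non-null feature tends to $\mathbb E\alpha_{i\sigma}$.*

*Proof.* Choose $\delta_n\to0$ so slowly that condition 2 holds with $\delta_n$ in place of $\delta$. Let $G_{i\sigma}$ consist of the latents within $\delta_n$ of $T_{i\sigma}$. These groups are eventually disjoint.

For a non-null feature, $\mathbb E(\omega^\top X-t)_+$ is continuous and positive at $T_{i\sigma}$. Hence the numbers
$$c_{i\sigma,n}=\sum_{j\in G_{i\sigma}}\|e_j\|/\|w_i^*\|$$
are bounded. Since the ReLU is Lipschitz,
$$\sum_{j\in G_{i\sigma}}g_j(z)=c_{i\sigma,n}\alpha_{i\sigma}(z)+O(\delta_n)(1+\|z\|).$$
Likewise $v_{i\sigma}(z)=c_{i\sigma,n}\alpha_{i\sigma}(z)\sigma w_i+O(\delta_n)(1+\|z\|)$. It remains to show that $c_{i\sigma,n}\to1$.

Pass to any subsequence on which these numbers have limits $c_{i\sigma}$. The groups of null features eventually vanish on $U$. The ungrouped latents contribute $o(1)$ in $L^1$. So, on the event $\{X\in U\}$, the constants $b_n$ converge in $L^1$ to
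$$X-\sum_{(i,\sigma)\text{ non-null}}c_{i\sigma}\alpha_{i\sigma}\sigma w_i .$$
This continuous function of $X$ is therefore constant on $U\cap\operatorname{supp}X$. Where $\sigma x_i>0$, its $w_i$-coordinate is $(1-c_{i\sigma})x_i$. Condition 3 forces $c_{i\sigma}=1$. ∎

### D.3 Proof of Theorem 3

In case (a), Lemma D.1 gives $V<M_{\rm gen}$. Near-optimality gives $\limsup M(f_n)\le V$, and (3) applies.

In case (b), Lemma D.1 and Theorem 2 give $C_\lambda=\lambda M_{\rm gen}-o(\lambda)$. So the generating code and the code of Lemma D.2 are both near-optimal.

We prove (c) for every efficient sequence. Let $\rho_n$ place mass $\mathbb Eg_j$ at the triple of each nonconstant latent. By Proposition C.3 these measures are bounded and tight. Every weak subsequential limit $\rho$ is carried by $\mathcal C$ and satisfies
$$\int dd^\top\,d\rho=A=WDW^\top .$$
On $\mathcal C$, the vector $u=W^\top\omega$ is a zero of $\Gamma$, and $d=WDu/\|WDu\|$. Hence
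$$\int\frac{uu^\top}{\|WDu\|^2}\,d\rho=D^{-1}.$$

Unmixed vectors contribute a diagonal matrix, so the mixed vectors do too. In finite dimensions, the mean of a random vector lies in the convex hull of its values. If mixed vectors had positive mass, some finite positive combination of their matrices $uu^\top$ would therefore be diagonal. Absorbing the weights into the vectors would give a tie.

So $\rho$ is carried by triples with $\omega=\sigma w_i^*/\|w_i^*\|$ and $d=\sigma w_i$. Zero is a median of $x_i$ by Lemma D.1, and it is the only one by Lemma C.4. Thus these are the generating triples. Since this holds for every limit $\rho$, condition 2 of Lemma D.3 follows.

On $\mathcal E$, the coordinate $\sigma x_i$ ranges over the open interval with center $\sigma\mathbb Ex_i$ and radius $\|Aw_i^*\|=\mu_i$. Its upper endpoint is $2\mathbb E\alpha_{i\sigma}$, which is positive for non-null features and zero for null ones. Condition 3 therefore holds for $U=\{m+Ay:\|y\|<s\}$ with $s<1$ close to one.

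Lemma D.3 gives (8). Since $\mathbb E\|X\|^2<\infty$, we get $\mathrm{Err}_2\to0$. The three cases are exhaustive, and $\mathrm{Err}_2\to0$ implies $\mathrm{Err}_1\to0$, so the equivalence follows. ∎

## E The applications

### E.1 Balanced signs and two factors

*Proof of Corollary 4.* Every $u^\top x$ is symmetric, so $t=0$ is optimal in (7), and $\Gamma$ vanishes on the axes. Strict positivity on mixed vectors gives case (c), and a negative value gives case (a). If $u$ is a mixed zero, so are all its coordinate sign changes. Their outer products sum to a diagonal matrix, so they form a tie. ∎

For two signed factors and $s>0$, averaging over the signs gives
$$\mathbb E|x_1\pm sx_2|=\mathbb E\max(|x_1|,s|x_2|)=p\mu\,(1+s-\kappa(s)).$$
Since $\mu_i=p\mu$, this proves (9).

For independent exponentials, $\kappa(s)=cs/(1+s)$. For directions at angle $\varphi$, the margin $\Gamma(1,\pm s)$ has the sign of
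$$(1+s-\kappa(s))^2-\|w_1\pm sw_2\|^2=2(1-c\mp\cos\varphi)s+\kappa(s)^2 .$$
If $c\le1-|\cos\varphi|$, this is positive for both signs and all $s>0$. Otherwise it is negative for one sign and small $s$. This proves the first row of Table 1.

For one-sided factors with $p\le1/4$, the support is a convex cone and $\Pr(x=0)\ge1/2$. So zero is a median of every $u^\top x$. We have $\Gamma(1,s)=p\mu(1+s-\|w_1+sw_2\|)>0$. Also $\mathbb E|x_1-sx_2|=p\mu(1+s-2\kappa(s))$, so $\Gamma(1,-s)$ has the sign of
$$2(1+\cos\varphi-2c)s+4\kappa(s)^2 .$$
The second row follows in the same way.

### E.2 Proof of Corollary 5

We use the following case of Havrilla and Tkocz (2020, Theorem 4). If the $\zeta_i$ are independent with $\Pr(\zeta_i=0)=1/2$ and $\Pr(\zeta_i=\pm1)=1/4$, then
$$\mathbb E\Big|\sum_ia_i\zeta_i\Big|\ge\tfrac12\|a\|\qquad\text{for all }a. \tag{E.1}$$

The support of $x$ is a product of intervals, hence convex. Zero is a median of each $x_i$, so $\Gamma$ vanishes on the axes. It suffices to show $\Gamma(u)>0$ for mixed $u$.

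**Symmetrization.** Write $x_i=Q_i(U_i)$, with quantile functions $Q_i$ and independent uniforms $U_i$. Put $x_i'=Q_i(1-U_i)$ and $y=(x-x')/2$. Since $x'$ has the law of $x$, the triangle inequality gives $\mathbb E|u^\top x-t|\ge\mathbb E|u^\top y|$ for every $t$.

Let $\xi_i=\mathbf 1\{U_i\ge1-\theta\}-\mathbf 1\{U_i\le\theta\}$. Each $Q_i$ is nondecreasing and vanishes on $(\theta,1-\theta)$, so $\mathbb E[y_i\mid\xi]=\mu_i\xi_i/(2\theta)$. The vector $\xi$ has the law of the coordinatewise product $\eta\circ\zeta$, where the $\eta_i$ are independent Bernoulli$(q)$ variables, independent of $\zeta$, and $q=4\theta$. With $a_i=u_i\mu_i$, Jensen's inequality and (E.1) give
$$\min_t\mathbb E|u^\top x-t|\ \ge\ \frac{\mathbb E|a^\top\xi|}{2\theta}\ \ge\ \frac{\mathbb E\|a\circ\eta\|}{q}=:\Phi .$$

**Comparison with $\|Wa\|$.** Normalize $\|a\|=1$ and let $a_1$ have the largest modulus. Put $s=(1-a_1^2)^{1/2}>0$ and $k=1-q$. Conditioning on $\eta_1$ and using Jensen's inequality,
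$$\Phi\ge|a_1|+ks\ge1+ks-s^2 .$$
A second application of Jensen's inequality gives
$$\Phi=\sum_{a_i\ne0}a_i^2\,\mathbb E\big[\|a\circ\eta\|^{-1}\mid\eta_i=1\big]\ge\sum_i\frac{a_i^2}{\sqrt{q+ka_i^2}}\ge\frac1{\sqrt{1-ks^2}}\ge1+\frac{ks^2}2 .$$
Averaging these bounds with weights $k/(2+k)$ and $2/(2+k)$ gives $\Phi\ge1+k^2s/3$.

The matrix $W^\top W-I$ has zero diagonal and norm at most $k^2/4$. Therefore
$$\|Wa\|^2\le1+\tfrac{k^2}4(2|a_1|s+s^2)\le1+\tfrac{\sqrt5}4k^2s .$$
Since $\sqrt5/8<1/3$, we conclude that $\|Wa\|\le1+\frac{\sqrt5}8k^2s<\Phi$. ∎

### E.3 Proof of Theorem 6

In part (b), use the $w_i$ as coordinates and take $H=\tau$. Given $\tau$, the source is a nondegenerate Gaussian on a coordinate subspace, and $N(e)=\sqrt{2/\pi}\,\|\tau\circ e\|$. Its margin vanishes identically, and its matrix is $A=\sqrt{2/\pi}\operatorname{diag}(\tau)$ on that subspace.

In both parts, then, each conditional law satisfies (S) in its own subspace. By Lemma D.1, its value (5) is $M_{\rm gen}(H)=\sum_i\mathbb E[|x_i|\mid H]$. We restrict encoders to that subspace and leave decoders unchanged, as Section 2.1 allows. For contexts with $X=0$ the value is zero, and the conditional claims below are immediate.

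**Efficiency passes to almost every context.** Let $f_n$ be near-optimal, and put $M_n(H)=\sum_j\mathbb E[g_j\mid H]$. Comparison with the generating code shows that the reconstruction error tends to zero and that $\limsup\mathbb EM_n(H)\le M_{\rm gen}$.

Any subsequence has a further subsequence on which the conditional error tends to zero almost surely. On it, Proposition C.3 gives $\liminf M_n(H)\ge M_{\rm gen}(H)$. By dominated convergence, $\mathbb E(M_{\rm gen}(H)-M_n(H))_+\to0$. Together with the bound on the means, this gives
$$M_n(H)\to M_{\rm gen}(H)\quad\text{in }L^1. \tag{E.2}$$
In particular $C_\lambda/\lambda\to M_{\rm gen}$, and the $M_n(H)$ are uniformly integrable. After one more extraction, $f_n$ is efficient for almost every conditional law. It suffices to prove the convergence claims along such subsequences.

**Part (a).** Assign each latent to the direction $\sigma w_i$ nearest its decoder, and leave it unassigned if that feature is null. This rule does not depend on $H$.

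Fix a context in which the sequence is efficient. The groups built in Appendix D.3 are eventually contained in the corresponding nearest-direction groups. Their conditional activations sum to $M_{\rm gen}(H)+o(1)$, so all other latents have vanishing conditional activation. Hence the conditional value of $\mathrm{Err}_1$ tends to zero. It is at most $M_n(H)+M_{\rm gen}(H)$, so uniform integrability gives $\mathrm{Err}_1\to0$.

**Part (b), sufficiency.** Every conditional contact triple has threshold zero. Restricting a latent to a subspace either makes it constant or does not decrease the modulus of its normalized threshold. Apply Proposition C.3 conditionally and integrate using (E.2). It follows that the latents that are constant or have $|t_j|>\delta\|e_j\|$ carry vanishing activation. So the measures $\rho_n$ of Appendix D.3 are tight, and their limits are carried by $\{t=0\}$.

Integrating the conditional form of (C.3) in the same way gives $\int\Lambda\,d\rho_n\to0$, where
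$$\Lambda(d,\omega,t)=\frac{\mathbb E\Big[(\omega^\top X-t)_+\,\big\|d-\frac{\tau\circ\omega}{\|\tau\circ\omega\|}\big\|^2\,\mathbf 1\{\tau\circ\omega\ne0\}\Big]}{\mathbb E(\omega^\top X-t)_+}.$$
The denominator is continuous, and it is positive because $\omega^\top X$ is unbounded above. The numerator is lower semicontinuous by Fatou's lemma. By the portmanteau theorem, every limit of $\rho_n$ is carried by $\{t=0,\ \Lambda=0\}$.

At such a triple, $\tau\circ\omega=\|\tau\circ\omega\|\,d$ almost surely. If $\omega_i$ and $\omega_k$ were both nonzero for some $i\ne k$, then $\tau_i$ and $\tau_k$ would be nonzero constant multiples of the same random variable. This is excluded, so $\omega=d=\pm w_i$ for some $i$. The support of $X$ contains every coordinate axis. Lemma D.3 therefore applies with $U$ the open unit ball, and recovery holds.

**Part (b), necessity.** If $\tau_k=a\tau_i$ almost surely with $k\ne i$, then
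$$\mathbb E|x_i\pm x_k|=\mu_i\sqrt{1+a^2}=\sqrt{\mu_i^2+\mu_k^2}.$$
These two coefficient vectors form a tie. Since $C_\lambda/\lambda\to M_{\rm gen}$, the non-recovering code of Lemma D.2 is near-optimal. ∎

### E.4 Proof of Corollary 7

The source is symmetric and has support $\mathbb R^r$. By Lemma C.4, every contact triple has $t=0$. Theorem 2 gives $\delta_n\to0$ such that all but $o(1)$ of the activation lies on nonconstant latents with $|t_j|\le\delta_n\|e_j\|$.

For these latents $\sum_j\|e_j\|$ is bounded, because $\mathbb E(\omega^\top X)_+$ has a positive minimum on the unit sphere. They also satisfy $|g_j(z)-g_j(-z)-e_j^\top z|\le2|t_j|$. Hence, for any allocations,
$$v_{i\sigma}(X)-v_{i\sigma}(-X)=L_nX+o(1)\quad\text{in }L^1,$$
where the matrices $L_n$ are bounded and depend on $(i,\sigma)$.

Let $R_n(x,\Xi)=\alpha_{i\sigma}\sigma w_i-v_{i\sigma}(X)$. Choose a subsequence that attains $\liminf\mathbb E\|R_n\|^2$ and on which $L_n\to L$. Then
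$$R_n(x,\Xi)-R_n(-x,-\Xi)\to x_iw_i-LX\quad\text{in probability}.$$
Symmetry and Fatou's lemma give
$$4\liminf\mathbb E\|R_n\|^2\ge\mathbb E\|x_iw_i-LX\|^2\ge\min_e\mathbb E(x_i-e^\top X)^2 .$$

The $x_i$ are orthonormal in $L^2$, and the variables $e^\top X$ form a subspace of dimension $r$. By Bessel's inequality, the right sides sum over $i$ to at least $F-r$. Summing over both signs gives $\liminf\mathrm{Err}_2\ge(F-r)/2$. Finally, $\sum_{i,\sigma}\mathbb E\alpha_{i\sigma}^2=F$. ∎
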